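# Nearly linear-time posterior sampling in stable or bounded penalized state-space models with few measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that samples the whole posterior path of a state-space model with $d$ coordinates and $T$ time steps in time nearly linear in $dT$. The prior combines a well-conditioned Gaussian term that admits fast multiplication with convex Lipschitz penalties, such as $l_1$, total variation and disjoint group norms. At each step, $b$ linear measurements are seen through an arbitrary log-concave likelihood, which is accessed through a $b$-dimensional sampler. The overhead is polynomial in $b$, the condition number and the scaled penalty weight. It is polylogarithmic in the accuracy and in the size and scale of the problem, however precise the measurements are. For coordinatewise dynamics and penalties, we replace the conditioning assumption by a bound on the individual coordinates, on which the cost depends polynomially. This covers the fused lasso prior, with or without a random walk term, with high probability when the data come from the model. We also obtain an online filter whose cost per step is nearly linear in $d$.

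## 1 Introduction

In a linear-Gaussian state-space model the Kalman recursions describe the entire posterior, at a cost that is in general cubic in the state dimension $d$. Sparse priors and non-Gaussian observations destroy these recursions. In high dimensions one therefore usually settles for the maximum a posteriori (MAP) path, which carries no measure of uncertainty.

Pnevmatikakis and Paninski (2012), building on Paninski (2010), showed that having few measurements per time step is a computational resource. They approximate each Newton direction of the MAP problem by low rank updates, in $O(dT)$ time when the rank stays small. Their analysis needs a stability condition on the Hessians. It does not bound the number of iterations, and a priori control of the rank for nonsmooth priors is left open. The underlying question is whether inference in these models can be completed in about $dT$ operations.

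General log-concave samplers do not settle this question. For Lipschitz potentials, the number of passes in Gopi et al. (2022) and Fan et al. (2023) grows with the squared Lipschitz constant of the whole potential, which is of order $dT$ for an $l_1$ penalty. Composite samplers (Lee et al., 2021; Mou et al., 2022) presuppose a sampler for the nonsmooth part, which here is most of the problem. Recent bounds with small or subpolynomial dimension dependence (Chen et al., 2026; OpenAI, 2026; Guo et al., 2026) concern smooth potentials. The closest result is that of Ascolani et al. (2024), who prove dimension-free convergence of the Gibbs sampler when the blocks are coupled smoothly. That assumption excludes the total variation (TV) penalty.

In this paper we sample the full posterior, to error $\varepsilon$ in total variation distance, in nearly linear total time. Theorem 3.4 treats a well-conditioned Gaussian prior with Lipschitz penalties, for every data set. Theorem 4.4 needs no Gaussian stability, provided that the prior acts coordinatewise and the posterior coordinates are bounded with high probability. Both costs are polynomial in the number $b$ of measurements per step and in the scaled parameters of the prior, and polylogarithmic in $1/\varepsilon$. To our knowledge these are the first such guarantees with nonsmooth temporal penalties and dense measurements of unrestricted precision. The same guarantee for the MAP path would solve dense linear systems in nearly linear time (Proposition 5.3).

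The main obstacle is that a TV penalty couples consecutive states through $d$ kinks, and precise measurements might make these kinks act together. We show that $b$ measurements amplify their joint effect by a factor of only $O(b\log d)$. This estimate takes the place of the low rank approximation.

## 2 Problem Setup

Write $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^d$, and let $N=dT$. Fix a partition of $\{1,\dots,d\}$ into groups $g$. The posterior is

$$\pi(x)\propto\exp\Big\{-\tfrac12x^\top\Lambda x+h^\top x-\Phi(x)-\sum_t\ell_t(V_t^\top x_t)\Big\},\qquad \Phi(x)=\sum_{t,g}\phi_{t,g}(x_{t,g},x_{t+1,g}).\tag{1}$$

Each penalty $\phi_{t,g}$ is $\lambda$-Lipschitz in each argument for the Euclidean norm $|\cdot|$, and $\phi_{T,g}$ depends on its first argument only. For example, $\phi(u,v)=\lambda_1|u|+\lambda_2|v-u|$ gives the fused lasso when the groups are singletons and its group version otherwise.

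The negative log-likelihoods $\ell_t:\mathbb R^b\to(-\infty,\infty]$ are closed and convex, and their domains have nonempty interior. We take $V_t$ to be $d\times b$ with orthonormal columns, where $1\le b\le d$. Any measurement matrices can be brought to this form in $O(b^2N)$ time by changing $\ell_t$. Our stability assumption is the following.

**(A)** For some $\alpha>0$ and $0\le\mu\le\lambda^2$, we have $(\alpha+\mu)I\preceq\Lambda\preceq\beta I$, and every $\phi_{t,g}(u,v)+\mu|u|^2/2$ is convex.

Convex penalties have $\mu=0$; the extra freedom is used in Section 4. The dynamics $x_{t+1}\mid x_t\sim\mathcal N(Ax_t,I)$, with $x_1\sim\mathcal N(0,I)$ and $\|A\|\le r<1$, give $\alpha=(1-r)^2$ and $\beta=4$.

We count operations on real numbers, with unit cost for elementary functions and for scalar Gaussian or uniform draws. A value or gradient of $\phi_{t,g}$ costs $O(|g|)$, and multiplication by $\Lambda$ costs $\tau_\Lambda$. We write $\tau_\ell$ for the cost of a draw from a density on $\mathbb R^b$ proportional to $\exp\{-|c-u|^2/(2\eta)-\ell_t(c)\}$. This is our only access to the likelihood. It is a Gaussian draw for Gaussian noise, and a univariate log-concave draw when $b=1$.

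Throughout, $C$ denotes universal constants. A *tilt* of a density is its normalized product with the exponential of a linear function. If $Q\propto e^{-F}P$, then

$$\mathrm{KL}(P\|Q)=\log\mathbb E_Pe^{-(F-\mathbb E_PF)}.\tag{2}$$

If $P$ is $a$-strongly log-concave, then (Bakry et al., 2014)

$$\mathrm{Cov}(P)\preceq I/a,\qquad\log\mathbb E_Pe^{F-\mathbb E_PF}\le\frac{\mathrm{Lip}(F)^2}{2a},\qquad W_2^2(Q,P)\le\frac2a\mathrm{KL}(Q\|P).\tag{3}$$

A log-concave density proportional to $e^{-U}$ on $\mathbb R^n$ satisfies (Bobkov and Madiman, 2011)

$$\mathbb EU\le\min U+n.\tag{4}$$

We also use the inequalities of Pinsker and Hoeffding, Prékopa's theorem that marginals preserve log-concavity, and the basic properties of sub-Gaussian norms (Vershynin, 2018).

## 3 Fast Sampling

### 3.1 The Effect of Few Measurements

Given its neighbors, a state will have a law of the following form: a product over groups, reweighted by a function of $b$ linear statistics. We show that bounded additive statistics concentrate under such a law almost as if the groups were independent. The comparison with a tilted product measure is in the spirit of conditional limit theorems (Csiszár, 1984).

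**Proposition 3.1.** *Let $P\propto\exp\{-\sum_g\psi_g(x_g)-\ell(V^\top x)\}$ on $\mathbb R^d$, with $\ell,V$ as in Section 2, and let $a\ge1$. Suppose that each $\psi_g$ is convex and is the sum of an $a$-Lipschitz function and a quadratic with positive definite Hessian at most $aI$. Suppose also that every tilt of $e^{-\psi_g}$ has covariance at most $aI$. If $F=\sum_gF_g(x_g)$ with $|F_g|\le\sigma_g$, then*

$$\log\mathbb E_Pe^{F-\mathbb E_PF}\le Cb\log(2ad)\sum_g\sigma_g^2.\tag{5}$$

*Proof.* We first integrate out at most $b$ groups. Choose $b$ columns of $V^\top$ whose determinant is largest in absolute value. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Let $S$ be the union of the groups that contain a chosen coordinate, and let $J$ be its complement. Then

$$V^\top x=V_S^\top(x_S+Ez),\qquad z=Yx_J,$$

where $Y$ has $b$ rows and entries in $[-1,1]$, and $E$ places $z$ on the chosen coordinates.

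The marginal of $x_J$ is proportional to $\nu_0(x_J)e^{-H(z)}$. Here $\nu_0\propto\prod_{g\subset J}e^{-\psi_g}$ and, with $\psi_S=\sum_{g\subset S}\psi_g$,

$$e^{-H(z)}=\int\exp\{-\psi_S(u-Ez)-\ell(V_S^\top u)\}\,du.$$

The function $H$ is finite, and it is convex by Prékopa's theorem. Jensen's inequality, applied under the normalized integrand at $z_0$, gives a vector $v(z_0)$ such that

$$H(z)\le H(z_0)+v(z_0)^\top(z-z_0)+\tfrac a2|z-z_0|^2+a\sqrt b\,|z-z_0|.\tag{6}$$

Next we choose a tilt. Since $H$ is finite, its conjugate $H^*$ grows superlinearly, so $\log\mathbb E_{\nu_0}e^{-\theta^\top z}+H^*(\theta)$ has a minimizer $\theta$. Let $\nu\propto\nu_0e^{-\theta^\top z}$, which is again a product over groups, and let $\bar z=\mathbb E_\nu z$. Optimality says that $\theta\in\partial H(\bar z)$. Thus

$$\tilde H(z)=H(z)-H(\bar z)-\theta^\top(z-\bar z)\ge0,$$

and the marginal of $x_J$ equals $\nu e^{-\tilde H}/Z\le\nu/Z$, where $Z=\mathbb E_\nu e^{-\tilde H}$.

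To bound $Z$, note that $\mathbb E_\nu|z-\bar z|^2\le abd$. By (6), $\mathbb E_\nu\tilde H\le2a^2bd$. Let $p$ be the log-concave density of $z$ under $\nu$, on the range of $Y$. For $0<s\le1$, the substitution $z\mapsto\bar z+s(z-\bar z)$ and convexity give

$$Z\ge s^b\int p(\bar z)^{1-s}p(z)^se^{-s\tilde H(z)}dz\ge s^b\exp\{-s\,\mathbb E_\nu\tilde H\}.$$

The last step uses Jensen's inequality and $\mathbb E_\nu\log p(z)\le\log p(\bar z)$. Taking $s=1/(a^2d)$ yields $\log(1/Z)\le Cb\log(2ad)$.

Finally, let $\sigma^2=\sum_g\sigma_g^2$ and $F_J=\sum_{g\subset J}F_g$. Hoeffding's inequality under $\nu$ gives

$$P(|F_J-\mathbb E_\nu F_J|>u)\le2Z^{-1}e^{-u^2/(2\sigma^2)}.$$

Also $|F-F_J|\le\sigma\sqrt b$. Hence $F-\mathbb E_\nu F_J$ has sub-Gaussian norm at most $C\sigma\sqrt{b\log(2ad)}$ under $P$. Centering gives (5). □

### 3.2 Sampling a Single State

We use a clipped form of rejection sampling, as in Gopi et al. (2022) and Fan et al. (2023).

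**Lemma 3.2.** *Let $k\ge1$ be an integer. Suppose a proposal carries a weight $w\ge0$ with $\Pr(w\ge1/2)\ge1/2$ and $\mathbb Ew^{k+1}\le2$. Accept it with probability $\min(1,w/2)$, and allow $8k$ independent trials. The output is within $9\cdot2^{-k}$ in total variation of the proposal law reweighted by $w$.*

*Proof.* Each trial succeeds with probability at least $1/8$, so all fail with probability at most $2^{-k}$. Clipping causes an error of at most $\mathbb E(w-2)_+/\mathbb Ew$. Here $\mathbb Ew\ge1/4$ and $(w-2)_+\le2^{-k}w^{k+1}$. □

Fix an integer $k\ge\log_2(2d)$ and put $\delta=c_0/(bk^2)$, for a small universal constant $c_0$. Consider

$$P(x)\propto\exp\{-\tfrac12|x-m|^2-f(x)-\ell(V^\top x)\},\qquad f=\sum_gf_g(x_g),\tag{7}$$

where each $f_g$ is $\delta$-Lipschitz and $f_g+\delta|\cdot|^2/2$ is convex. By translation we take $m=0$. For $\theta,u\in\mathbb R^b$ define

$$\nu_\theta(x)\propto e^{-|x-V\theta|^2/2-f(x)},\qquad Q_u(c)\propto e^{-|c-u|^2/2-\ell(c)}.$$

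When $f=0$, one can draw from the prior and then correct the measured component, a familiar Gaussian device (see Bhattacharya et al., 2016). Alg. 1 first finds a tilt that makes this correction short, and then accounts for $f$ by rejection.

> **Algorithm 1** Tilt-and-shift sampler for (7)
>
> 1. Set $\theta_0=0$. For $j=0,\dots,k$:
>    - Draw $x\sim\nu_{\theta_j}$ and set $\gamma_j=V^\top\nabla f(x)$. (Cost $O((k+b)d)$.)
>    - Draw $c\sim Q_{-\gamma_j}$ and set $\theta_{j+1}=\gamma_j+c$. (Cost $\tau_\ell$.)
> 2. Set $\theta=\theta_k$ and $\hat\gamma=\gamma_k$. Repeat at most $8k$ times:
>    - Draw $x\sim\nu_\theta$ and $c'\sim Q_{-\hat\gamma}$. (Cost $O((k+b)d)+\tau_\ell$.)
>    - Set $\Delta=c'-V^\top x$, $x'=x+V\Delta$ and $w=\exp\{f(x)-f(x')+\hat\gamma^\top\Delta\}$.
>    - Return $x'$ with probability $\min(1,w/2)$, or if this is the last trial.

**Proposition 3.3.** *Alg. 1 samples (7) with total variation error at most $Ckd\,2^{-k}$, in time $O(k(kd+bd+\tau_\ell))$.*

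*Proof.* **Draws from $\nu_\theta$.** For each group, propose independent $y,y'\sim\mathcal N((V\theta)_g,I)$ with weight $e^{f_g(y')-f_g(y)}$. The reweighted law of $y$ is the required factor of $\nu_\theta$. The weight is at least 1 with probability at least $1/2$. By (3), its moment of order $k+1$ is at most $e^{(k+1)^2\delta^2}\le2$. So Lemma 3.2 applies, and at a total error of $Ckd\,2^{-k}$ we may treat these draws as exact.

**The first loop.** Let $\gamma(\theta)=V^\top\mathbb E_{\nu_\theta}\nabla f$, and let $q(u)$ be the mean of $Q_u$. Integration by parts gives $\mathbb E_{\nu_\theta}V^\top x=\theta-\gamma(\theta)$. The map $q$ is 1-Lipschitz, because its Jacobian is $\mathrm{Cov}(Q_u)$.

Each factor of $\nu_\theta$ is $\frac12$-strongly log-concave. By (2), (3) and Pinsker's inequality, changing $\theta$ to $\theta'$ moves that factor by at most $|(V(\theta-\theta'))_g|$ in total variation. As $|\nabla f_g|\le\delta$, the map $\gamma$ is $2\delta$-Lipschitz. Therefore

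$$\Theta(\theta)=\gamma(\theta)+q(-\gamma(\theta))$$

is $4\delta$-Lipschitz, and its range has diameter at most $4\delta\sqrt d$.

For $x\sim\nu_\theta$ and $c\sim Q_u$, consider the centered vectors

$$(V^\top\nabla f(x)-\gamma(\theta))/\delta,\qquad V^\top x-\mathbb EV^\top x,\qquad c-q(u).\tag{8}$$

Their components in any unit direction have sub-Gaussian norm at most $C$. For the first vector this follows from Hoeffding's inequality across groups, and for the others from (3). Their lengths thus have sub-Gaussian norm at most $C\sqrt b$, and exceed $r=C\sqrt{bk}$ with probability at most $2^{-k}$.

Outside an event of probability $Ck2^{-k}$, we therefore have $|\gamma_j-\gamma(\theta_j)|\le\delta r$ and $|\theta_{j+1}-\Theta(\theta_j)|\le2r$ for all $j$. By contraction, $\theta_k$ is then within $Cr$ of the fixed point of $\Theta$. Consequently

$$|\hat\gamma-\gamma(\theta)|\le\delta r,\qquad|\theta-\gamma(\theta)-q(-\hat\gamma)|\le Cr.\tag{9}$$

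Condition on a pair $(\theta,\hat\gamma)$ that satisfies (9).

**The reweighted law.** Write $x=x_\perp+Vc$ with $V^\top x_\perp=0$, so that $x'=x_\perp+Vc'$. The proposal density of $(x_\perp,c,c')$, multiplied by $w$, is proportional to

$$\exp\{-\tfrac12|x'|^2-f(x')-\ell(c')\}\cdot\exp\{-\tfrac12|c-\theta|^2-\hat\gamma^\top c\}.$$

The reweighted law of $x'$ is therefore exactly $P$.

**The weight.** The function

$$B_x(u)=f(x+Vu)-f(x)-\nabla f(x)^\top Vu+\tfrac\delta2|u|^2$$

is convex and nonnegative, and

$$\log w=(\hat\gamma-V^\top\nabla f(x))^\top\Delta+\tfrac\delta2|\Delta|^2-B_x(\Delta).\tag{10}$$

By (8) and (9), both $|\Delta|$ and $|\hat\gamma-V^\top\nabla f(x)|/\delta$ have sub-Gaussian norm at most $Cr$. So $(\log w)_+$ has subexponential norm at most $C\delta r^2\le Cc_0/k$. This gives $\mathbb Ew^{k+1}\le2$ when $c_0$ is small.

For the lower bound, both lengths are at most $C_1r$ with probability at least $0.9$, for a universal $C_1$. For fixed $u$, the quantity $B_x(u)-\delta|u|^2/2$ is a sum of independent terms bounded by $2\delta|v_g|$, where $v=Vu$.

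To bound their means, note that translating a factor of $\nu_\theta$ by $sv_g$, $0\le s\le1$, changes it in total variation by at most

$$\tfrac12\mathbb E\big|v_g^\top(x_g-(V\theta)_g+\nabla f_g(x_g))\big|\le C|v_g|.$$

Here we used that $x_g$ has covariance at most $2I$ and mean within $\delta$ of $(V\theta)_g$. The mean of the term for group $g$ is thus

$$\int_0^1\mathbb E\,v_g^\top\big(\nabla f_g(x_g+sv_g)-\nabla f_g(x_g)\big)\,ds\le C\delta|v_g|^2.$$

Take a $\frac12$-net of the unit sphere of $\mathbb R^b$ with at most $5^b$ points, and scale it by $2C_1r$. Its convex hull contains the ball of radius $C_1r$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ we have $B_x\le C\delta r^2$ on the net, and hence on that ball.

Now (10) gives $\log w\ge-C\delta r^2\ge-\log2$ with probability at least $0.8$. Lemma 3.2 completes the proof. □

### 3.3 The Path Sampler

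Put $\eta=\min\{1/(2\beta),\delta^2/(4\lambda^2)\}$ and measure $x$ in units of $\sqrt\eta$. In these units $\eta(\alpha+\mu)I\preceq\Lambda\preceq I/2$, and the penalties are $\delta/2$-Lipschitz in each argument. Let $M=I-\Lambda$ and

$$\pi_m(x)\propto\exp\Big\{-\tfrac12|x-m|^2-\Phi(x)-\sum_t\ell_t(V_t^\top x_t)\Big\}.$$

Since $\eta\mu\le\delta^2/4$, the conditional law of each $x_t$ under $\pi_m$ has the form (7). The outer loop of Alg. 2 is a standard Gaussian augmentation that removes $\Lambda$ (Martens and Sutskever, 2010).

> **Algorithm 2** Path sampler
>
> Set $x=0$. Repeat $n=\lceil k/(\alpha\eta)\rceil+1$ times:
> 1. Draw $\xi\sim\mathcal N(0,I)$ and set $m=h+Mx+M^{1/2}\xi$. Use the binomial series for $(I-\Lambda)^{1/2}$ up to degree $k$. (Cost $O(k(\tau_\Lambda+N))$.)
> 2. Perform $k+3$ half-sweeps, alternating between odd and even $t$. Each half-sweep redraws those $x_t$ from their conditionals under $\pi_m$ by Alg. 1. (Cost $O(k^2T(kd+bd+\tau_\ell))$.)
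>
> Return $x$ in the original units.

**Theorem 3.4.** *Assume (A). Let $D^2\ge\mathbb E_\pi|x|^2$ and $0<\varepsilon<1/2$, and set*

$$\kappa=\frac{\beta+\lambda^2b^2}{\alpha},\qquad k=\Big\lceil C\log\frac{N\kappa(2+\alpha D^2)}{\varepsilon}\Big\rceil.$$

*Then Alg. 2 returns a path whose law is within $\varepsilon$ of $\pi$ in total variation, in time*

$$O\big(\kappa k^8(\tau_\Lambda+bdT+T\tau_\ell)\big).$$

*Proof.* We analyze each loop with exact draws, and then add up the errors.

**Inner loop.** Let $P_v$ be the conditional law of $x_t$ when its two neighbors equal $v$. Then $P_{v'}\propto e^{-F}P_v$, where $F=\sum_gF_g(x_g)$ and $|F_g|\le\delta|v_g-v_g'|$. By (2) and Proposition 3.1 with $a=2$,

$$\mathrm{KL}(P_v\|P_{v'})\le Cb\log(2d)\,\delta^2|v-v'|^2\le|v-v'|^2/32.\tag{11}$$

By (3), $W_2^2(P_v,P_{v'})\le|v-v'|^2/8$.

States of one parity are conditionally independent, and each state has at most two neighbors. Thus the $W_2$ distance of the newly drawn half from its stationary marginal is at most half that of the previous half.

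Moreover, $F$ is always $2\delta\sqrt d$-Lipschitz. By (2) and (3), the distance after the first half-sweep is at most $4\delta\sqrt N\le\sqrt N$, whatever the starting point. After $k$ more half-sweeps it is at most $2^{-k}\sqrt N$. By (11) and Pinsker's inequality, the next half-sweep gives the same bound in total variation for one half. The last one extends it to the whole path.

**Outer loop.** If $x\sim\pi$ and $y\mid x\sim\mathcal N(Mx,M)$, then $x\mid y\sim\pi_{h+y}$. So an exact outer step preserves $\pi$. Each $\pi_m$ is $(1-\eta\mu)$-strongly log-concave, and (2), (3) and Pinsker's inequality give

$$W_2(\pi_m,\pi_{m'})\le\frac{|m-m'|}{1-\eta\mu},\qquad d_{\rm TV}(\pi_m,\pi_{m'})\le|m-m'|.\tag{12}$$

Using the same $\xi$ in two copies of the chain shows that a step contracts $W_2$ by the factor $\|M\|/(1-\eta\mu)\le1-\alpha\eta$. We use this for $n-1$ steps, and the second bound in (12) for the last step. The resulting total variation distance is at most $e^{-k}D/\sqrt\eta$.

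**Errors and cost.** Truncating the series changes $m$ by at most $2^{-k}|\xi|$. By (12), this costs at most $2^{-k}\sqrt N$ per step. Errors in total variation add along a run, so the total is at most

$$e^{-k}D/\sqrt\eta+Cnk^2N2^{-k}.$$

Since $1/(\alpha\eta)=O(\kappa k^4)$ and $n=O(\kappa k^5)$, this is at most $\varepsilon$. Multiplying the cost of an outer step by $n$ gives the running time. □

## 4 Sparse Priors without Gaussian Stability

For the fused lasso prior $\Lambda=0$, and for a Gaussian random walk its smallest eigenvalue is $O(T^{-2})$. We now show that a bound on the individual coordinates can replace (A).

In this section the model is *coordinatewise*. This means that the groups are singletons, the penalties are convex, and $0\preceq\Lambda\preceq\beta I$ couples $x_{t,i}$ only to itself and to $x_{t\pm1,i}$. The measurements remain arbitrary.

### 4.1 Confined Models

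Let $\omega(u)=\frac12(|u|-1)_+^2$. A *confined model* is a coordinatewise model of the form (1) multiplied by $\exp\{-\sum_{t,i}\omega(x_{t,i})\}$ and normalized. Tilts of confined models are confined. So is the law of a window of consecutive states given all the others, with $\lambda$ replaced by $2\lambda$.

Every coordinate of a confined model has variance at most 12. Indeed, by Prékopa's theorem its marginal potential is $\omega$ plus a convex function. If $u_*$ is its minimizer, the potential at $u$ exceeds the minimum by at least $\frac12(|u-u_*|-2)_+^2$. Then (4) gives $\mathbb E(u-u_*)^2\le(2+\sqrt2)^2<12$.

We need a variance bound in every direction. The first step controls the effect of a limited number of measurements.

**Lemma 4.1.** *Let $\nu$ be an everywhere positive log-concave density all of whose tilts exist and have covariance at most $AI$. Let $P\propto\nu e^{-\ell}$, where $\ell$ is a closed convex function of $n$ linear statistics that is finite on an open set. Then $\mathrm{Cov}(P)\preceq10(n+1)AI$.*

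*Proof.* Fix a direction, and take marginals on the span of this direction and the $n$ statistics. We may thus assume that the dimension is $n'\le n+1$ and that $\nu=e^{-U}$, with $U$ finite and convex.

Let $z_*$ minimize $U+\ell$. There is a subgradient $\theta\in\partial\ell(z_*)$ with $-\theta\in\partial U(z_*)$. Moving $\theta^\top z$ from $\ell$ to $U$ only tilts $\nu$, so we may assume that $z_*$ minimizes both functions. Then (4) gives $\mathbb E_PU\le U(z_*)+n'$.

Let $\bar z$ be the mean of $\nu$. The hypothesis on tilts gives

$$\int e^{s^\top(z-\bar z)-U(z)}dz\le e^{A|s|^2/2}.$$

Fix $y$, substitute $z\mapsto(y+z)/2$, and use

$$U\big(\tfrac{y+z}2\big)\le\tfrac12(U(y)-U(z_*))+U(z).$$

Since $\mathbb E_\nu e^{s^\top(z-\bar z)/2}\ge1$, we obtain

$$\tfrac12s^\top(y-\bar z)-\tfrac12(U(y)-U(z_*))-n'\log2\le\tfrac12A|s|^2.$$

The choice $s=(y-\bar z)/(2A)$ gives

$$|y-\bar z|^2\le8A\big(n'\log2+\tfrac12(U(y)-U(z_*))\big).$$

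Under $y\sim P$, the right side has mean at most $10An'$. □

### 4.2 From Windows to the Whole Path

On a window of length $L$, Lemma 4.1 will give a covariance bound of order $L$. For a random walk the largest eigenvalue would be of order $L^2$. We show that linear growth already forces a bound that is uniform in the length, up to logarithms. The proof combines a two-scale estimate in the style of Otto and Reznikoff (2007) with a weighted finite-size argument from quantum spin chains (Knabe, 1988; Gosset and Mozgunov, 2016; Lemm and Mozgunov, 2019).

We use the following theorem of Klartag (2023). For a log-concave law on $\mathbb R^n$ and a locally Lipschitz function $f$,

$$\mathrm{Var}f\le C\log(2n)\,\|\mathrm{Cov}\|\,\mathbb E|\nabla f|^2.\tag{13}$$

**Lemma 4.2.** *Let $A\ge1$. Suppose that in a confined model every window $W$ has conditional covariance at most $A|W|I$, for all values of the other states. Then the whole path has covariance at most $\mathrm{poly}(A,b,\lambda,\beta,\log N)\,I$.*

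*Proof.* Let $E_W$ denote conditional expectation given the states outside $W$, and put $\Pi_t=I-E_{\{t\}}$. These are orthogonal projections in $L^2$. By conditional independence, $\Pi_s$ and $\Pi_t$ commute when $|s-t|\ge2$.

**A gap on each window.** Fix the states outside $W$. Let $P_v$ be the law of the even states in $W$ when the odd ones equal $v$. Then $P_{v'}\propto e^{-F}P_v$, where $F$ has two parts:

- a sum of functions of single coordinates, whose squared sup norms total at most $4\lambda^2|v-v'|^2$;
- a linear function with gradient of length at most $\beta|v-v'|$.

The even states are independent under $P_v$. Proposition 3.1 applies to each of them with $a=12+\beta+2\lambda$, because $\omega(u)-u^2/2$ is 1-Lipschitz. By Lemma 4.1, all tilts of their laws have covariance at most $120(b+1)I$, which controls the linear part. The Cauchy–Schwarz inequality combines the two parts, and gives

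$$1+\chi^2(P_{v'}\|P_v)\le\mathbb E_{P_v}e^{-2(F-\mathbb E_{P_v}F)}\le e^{\kappa_1|v-v'|^2},\qquad\kappa_1=Cb(\lambda^2\log(2ad)+\beta^2).$$

Let $f$ be a bounded function of the even states, and put $\bar f(v)=\mathbb E_{P_v}f$. Since

$$|\bar f(v')-\bar f(v)|^2\le\mathrm{Var}_{P_v}(f)\,\chi^2(P_{v'}\|P_v),$$

the function $\bar f$ is locally Lipschitz and $|\nabla\bar f|^2\le\kappa_1\mathrm{Var}_{P_v}f$. By (13),

$$\mathrm{Var}\bar f\le C\kappa_1A|W|\log(2N)\,(\mathrm{Var}f-\mathrm{Var}\bar f).$$

So the maximal correlation $\rho$ between the odd and even states of $W$ satisfies

$$1-\rho\ge\frac1{K|W|},\qquad K=2+C\kappa_1A\log(2N).$$

On centered functions, the conditional expectations given the odd and the even states have a sum of norm at most $1+\rho$. Thus every square-integrable $f$ on the window satisfies

$$(1-\rho)\mathrm{Var}f\le\mathbb E\,\mathrm{Var}(f\mid\text{odd})+\mathbb E\,\mathrm{Var}(f\mid\text{even}).$$

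We apply the Efron–Stein inequality to both terms and average over the states outside $W$. This gives

$$\sum_{t\in W}\Pi_t\succeq\frac{I-E_W}{K|W|}.\tag{14}$$

**A gap on the whole path.** Put $G=\sum_t\Pi_t$, with $\Pi_t=0$ outside $1,\dots,T$. By (14), its kernel consists of the constants. Let $L=\lceil100K^2\rceil$ and

$$c_j=\frac1{10K}+\frac{\min(j-1,L-j)}L\quad(1\le j\le L),\qquad c_j=0\ \text{ otherwise}.$$

For $s\in\mathbb Z$ let $G_s=\sum_jc_j\Pi_{s+j}$. By (14), the nonzero spectrum of $G_s$ is at least $1/(10K^2L)$. Since $\sum_jc_j\ge L/5$,

$$\sum_sG_s^2\succeq\frac1{10K^2L}\sum_sG_s\succeq\frac G{50K^2}.$$

Let $r_i=\sum_jc_jc_{j+i}$. This is nonincreasing for $i\ge0$, because $c$ is a positive combination of indicators of concentric intervals. Also $\Pi_t\Pi_{t+i}\succeq0$ for $i\ge2$. Hence

$$\sum_sG_s^2=r_0G+\sum_{i\ge1}r_i\sum_t(\Pi_t\Pi_{t+i}+\Pi_{t+i}\Pi_t)\preceq(r_0-r_1)G+r_1G^2.$$

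Here $r_1\le L$, and

$$r_0-r_1=\tfrac12\sum_j(c_{j+1}-c_j)^2\le\frac1{100K^2}+\frac1{2L}\le\frac3{200K^2}.$$

It follows that $G^2\succeq G/(200K^2L)$, so $G$ has spectral gap at least $1/(CK^4)$.

For $f=u^\top x$, the hypothesis with $|W|=1$ gives $\|\Pi_tf\|^2\le A|u_t|^2$. Therefore $\mathrm{Var}f\le CK^4A|u|^2$. □

**Proposition 4.3.** *Every confined model has covariance at most $\mathrm{poly}(b,\lambda,\beta,\log N)\,I$, uniformly in $h$, the measurement matrices and the likelihoods.*

*Proof.* First take $d=1$ and no likelihood. The conditional covariance of a window has trace at most $12|W|$. So Lemma 4.2 gives a polynomial bound $A_1$ for all such scalar models, which we take with $2\lambda$ in place of $\lambda$.

Now condition a general confined model on the states outside $W$. Without its likelihood terms, this law is a product of $d$ scalar confined models, and so are its tilts. The likelihood depends on $b|W|$ linear statistics. By Lemma 4.1 the conditional covariance is at most $20bA_1|W|I$. A second application of Lemma 4.2 finishes the proof. □

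### 4.3 The Sampler for Bounded States

Uniform covariance bounds for tilts are a known route to rapid mixing (Chen and Eldan, 2022). Here they allow the proximal sampler of Lee et al. (2021) to converge in logarithmically many steps.

**Theorem 4.4.** *Let the posterior $\pi$ in (1) be coordinatewise, and let $0<\varepsilon<1/2$. Suppose we know a number $R>0$ with $\pi(\|x\|_\infty>R)\le\varepsilon/2$. Then $\pi$ can be sampled to total variation error $\varepsilon$ in time*

$$T(d+\tau_\ell)\cdot\mathrm{poly}\big(b,\ \lambda R,\ \beta R^2,\ \log(dT/\varepsilon)\big).$$

*Proof.* Rescale so that $R=1$, and let $\tilde\pi\propto\pi\exp\{-\sum\omega(x_{t,i})\}$. Its density is at least that of $\pi$ on the unit cube, so $d_{\rm TV}(\pi,\tilde\pi)\le\varepsilon/2$. Under $\tilde\pi$ each coordinate has variance at most 12 and lies in $[-1,1]$ with probability at least $1/2$. Hence $\mathbb E_{\tilde\pi}|x|^2\le CN$.

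Let $A_*\ge1$ be the bound of Proposition 4.3 with $\beta+1$ in place of $\beta$, and put $s=1/(4A_*)$. Starting from $x=0$, iterate

$$y\sim\mathcal N(sx,sI),\qquad x\sim\tilde\pi_y\propto\tilde\pi(x)\,e^{y^\top x-s|x|^2/2}.$$

This is a Gibbs sampler that preserves $\tilde\pi$. Every $\tilde\pi_y$ is a confined model, so by (2),

$$\mathrm{KL}(\tilde\pi_y\|\tilde\pi_{y'})\le A_*|y-y'|^2/2.$$

It is also $s$-strongly log-concave. Coupling two chains so that $y-y'=s(x-x')$, we get from (3)

$$W_2^2(\tilde\pi_y,\tilde\pi_{y'})\le A_*s|x-x'|^2=|x-x'|^2/4.$$

Thus $n_1=O(\log(N/\varepsilon))$ steps, with Pinsker's inequality at the last one, give error at most $\varepsilon/8$.

Each $\tilde\pi_y$ has the form (1), with precision $\Lambda+(1+s)I$ and penalties $\phi_{t,i}(u,v)+\omega(u)-u^2/2$. It satisfies (A) with $\alpha=s$, $\mu=1$, Lipschitz constant $\lambda+1$ and upper bound $\beta+2$. So we can sample it by Alg. 2, with $\tau_\Lambda=O(N)$.

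It remains to supply $D$. Along the exact chain $\mathbb E|y|^2\le CN$. Except with probability $\varepsilon/8$, all its values therefore satisfy $|y|^2\le CNn_1/\varepsilon$. Reweighting by $e^{-s|x|^2/2}$ decreases $\mathbb E|x|^2$, and the mean of $\tilde\pi_y$ is $A_*$-Lipschitz in $y$. Hence

$$\mathbb E_{\tilde\pi_y}|x|^2\le A_*N+(C\sqrt N+A_*|y|)^2,$$

so a fixed $D=\mathrm{poly}(NA_*/\varepsilon)$ suffices. We run each call with error $\varepsilon/(4n_1)$. The errors sum to at most $\varepsilon$, and Theorem 3.4 gives the running time. □

## 5 Applications

### 5.1 Time-Varying Receptive Fields

The receptive field model of Pnevmatikakis and Paninski (2012) has one Poisson observation per step and a prior of the form

$$p(x)\propto\exp\Big\{-\tfrac12\sum_{t<T}(x_{t+1}-x_t)^\top\Omega(x_{t+1}-x_t)-\lambda_1\sum_t\|x_t\|_1-\lambda_2\sum_{t<T}\|x_{t+1}-x_t\|_1\Big\},\tag{15}$$

with $\Omega\succeq0$ diagonal and $\lambda_1>0$. The case $\Omega=0$ is the fused lasso.

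**Corollary 5.1.** *Suppose that the path is drawn from (15) and the data from log-concave likelihoods as in Section 2. With probability at least $1-\zeta$ over the data, the posterior is sampled to error $\varepsilon$ in time*

$$T(d+\tau_\ell)\cdot\mathrm{poly}\big(b,\ \lambda_2/\lambda_1,\ \|\Omega\|/\lambda_1^2,\ \log(dT/(\varepsilon\zeta))\big).$$

*Proof.* By symmetry and Prékopa's theorem, each prior marginal is $e^{-\lambda_1|u|}$ times an even log-concave function. So $\Pr(|x_{t,i}|>R)\le e^{-\lambda_1R}$.

Take $R=\lambda_1^{-1}\log(2N/(\varepsilon\zeta))$. The posterior probability of $\|x\|_\infty>R$ then has mean at most $\varepsilon\zeta/2$. Markov's inequality and Theorem 4.4, with $\beta=4\|\Omega\|$ and $\lambda=\lambda_1+\lambda_2$, give the claim. □

### 5.2 Online Filtering

In the Gaussian theory, the low rank approximation works because old measurements are forgotten. Our samplers give a counterpart for nonsmooth priors.

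**Corollary 5.2.** *Assume the hypotheses of Theorem 3.4 or 4.4, with $\Lambda$ block tridiagonal and each block applicable in $O(d)$ time. There is an $n_0$, polynomial in the parameters and logarithms in that theorem's overhead, with the following properties.*

1. *Any marginal $\pi(x_t)$ can be sampled to error $\varepsilon$ in time $(d+\tau_\ell)\,\mathrm{poly}(n_0)$, reading the model and data only within $n_0$ steps of $t$.*
2. *If two models satisfy the hypotheses with the same constants and agree within $n_0$ steps of $t$, their marginals at $t$ differ by at most $2\varepsilon$ in total variation.*

*Proof.* All iteration counts are fixed in advance. Each multiplication by $\Lambda$, and each half-sweep, moves information by one time step. Let $n_0$ exceed $b$ and the total number of these operations. The output at time $t$ depends only on inputs and random draws within distance $n_0$, so only that part of the computation is needed. The two models in the second claim give the same output law. □

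Taking the horizon to be the current time $t$ gives a sampler for the filtering distribution, provided that the hypotheses hold at each horizon. For fixed parameters, its cost per step is linear in $d$ up to logarithmic factors.

### 5.3 Comparison with MAP Estimation

One might expect the mode to be easier to compute than a sample. However, a TV penalty can tie the mode together over the whole horizon, even when the posterior forgets quickly.

**Proposition 5.3.** *Let $A$ be an $n\times n$ matrix with rows $a_t^\top$, $\|A\|\le1$ and $\|A^{-1}\|\le K$. Let $|y|\le1$ and $s=1/(2nK^2)$. With $d=T=n$, the minimizer of*

$$\tfrac12\sum_t|x_t|^2+\sum_{t<n}\|x_{t+1}-x_t\|_1+\sum_t|a_t^\top x_t-sy_t|$$

*is the constant path $x_t=sA^{-1}y$.*

*Proof.* Put $z=sA^{-1}y$, $u=-nA^{-\top}z$ and $p_t=\sum_{j\le t}(z+u_ja_j)$. Then $|u|\le1/2$ and $p_0=p_n=0$, while $|p_t|\le n|z|+|u|\le1$. So $u_t$ and $p_t$ are subgradients at zero of the absolute value and the $l_1$ norm. The optimality conditions $z+u_ta_t+p_{t-1}-p_t=0$ hold by construction. □

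This model has $\alpha=\beta=\lambda=b=1$. An algorithm that found its mode to distance $\varepsilon$ in time $dT\,\mathrm{polylog}(dT/\varepsilon)$ would solve dense linear systems with polynomial condition number, to inverse polynomial accuracy, in $n^2\mathrm{polylog}(n)$ time. No such solver is known to us. Theorem 3.4 nevertheless samples the same model within that time.

## 6 Discussion

With few measurements per step, the cost that Pnevmatikakis and Paninski (2012) obtained for one Newton direction suffices, up to the stated overheads, for a sample of the entire posterior path. The guarantees depend on the parameters of the prior and on a bound for the size of the state. They require no assumption on ranks or Hessians encountered during the computation.

Particle methods offer a different route to high-dimensional inference. The local filters of Rebeschini and van Handel (2015) rely on spatially local observations, whereas ours may involve every coordinate. The conditional particle method of Finke and Thiery (2023) avoids degeneracy through proposals whose variance is of order $1/d$. Our sampler instead redraws a whole state at each update.

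The results have clear limits. The degrees of the polynomials are large, especially in Theorem 4.4, and we make no claim about practical speed or floating-point behavior. The penalties must be Lipschitz and act on disjoint groups, which excludes hard constraints in the prior and spatial TV with a dimension-free weight. Without Gaussian stability we need coordinatewise dynamics. It would be valuable to remove these restrictions, and to determine whether the factor $b^2$ in $\kappa$ is necessary.
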